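# A Cheeger Barrier for All Convex Flow Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local graph clustering asks for a low conductance cut near given seed nodes. Fountoulakis, Wang and Yang showed that $p$-norm flow diffusion finds conductance $O(\phi^{1-1/p})$ when the seeds form a constant fraction of a cluster of conductance $\phi$. For $p>2$ this beats the Cheeger-type bound $\sqrt\phi$. In practice, however, the method is run from one seed.

We show that for small seed sets the square root cannot be improved by any $p$, or by replacing the $p$-norm with another convex cost. For every $\epsilon>0$ we construct unweighted graphs with a cluster $C$ of conductance $\phi=\mathrm{vol}(C)^{-\Omega_\epsilon(1)}$ on which every convex diffusion, from any $\mathrm{vol}(C)^{1-\epsilon}$ or fewer seeds, has only sweep cuts of conductance at least $\phi^{1/2+\epsilon}$. The edge cost, sink penalty and source mass may all be chosen after seeing the graph. From a typical single seed, $2$-norm diffusion attains the exponent $1/2$, so this exponent is optimal for the whole class.

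## 1 Introduction

Many local clustering methods spread mass from a seed set, assign a height to each node, and return a level set of the heights. If the flow on an edge is linear in the height difference, a target cluster $C$ of conductance $\phi$ leads to an output of conductance about $\sqrt\phi$. The $p$-norm flow diffusion of Fountoulakis, Wang and Yang [7] makes this relation nonlinear. For seeds $S\subseteq C$ with overlap $\alpha=\mathrm{vol}(S)/\mathrm{vol}(C)$, it returns conductance
$$O\big(\phi^{1-1/p}/\alpha\big).\tag{1}$$

For one seed of bounded degree, (1) says nothing. Yet the comparisons in [7] start from one seed and favor $p=4$ over $p=2$, and spectral methods lose only a logarithmic factor from a typical single seed. It is natural to hope that $1/\alpha$ can be replaced by a polylogarithm, perhaps after tuning $p$ or designing a better cost. In this paper we show that this is impossible.

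### 1.1 Our Main Contributions

We allow any differentiable, strictly convex penalty on height differences, and convex sinks. The class contains $p$-norm diffusion for all $p\in(1,\infty)$, $\ell_1$-regularized PageRank, and the local $q$-norm cuts of Liu and Gleich. Nonsmooth penalties with a unique optimum follow by a limit.

Our main result (Theorem 1) is one graph on which all these methods meet the Cheeger barrier. It holds for every small seed set in the cluster and every source mass up to an arbitrary prescribed bound. Trying many costs and keeping the best cut therefore does not help. Each sweep cut also has precision or recall at most $\phi$. In particular, no convex diffusion has a single-seed guarantee of the form $\phi^{1/2+\epsilon}\,\mathrm{vol}(C)^{o(1)}$, and any guarantee with an exponent above $1/2$ must lose a power of the overlap, as (1) does.

With other parameters, the lower bound is $\sqrt\phi/\mathrm{polylog}(1/\phi)$ and $\log\mathrm{vol}(C)=\mathrm{polylog}(1/\phi)$. This matches, up to $\mathrm{polylog}(1/\phi)$, the single-seed guarantee for $p=2$ in Proposition 9.

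The construction has two ingredients. The first is a bundle of paths of many different lengths, with a few edges leaving the cluster at each end. At each scale, either these edges leak much of the flow, or the bundle responds sublinearly to the height difference. The second is a layered network in which sublinear flows drift toward layers of *smaller* volume, against the drift of a random walk. The last layer is so small that we can open it to the outside at little cost in conductance. In both cases the mass escapes before it fills the cluster.

### 1.2 Previous Work

Single-seed guarantees of order $\sqrt\phi$, up to logarithms, go back to Spielman and Teng [13] and Andersen, Chung and Lang [1]. The variational form of approximate PageRank is studied in [6]. Flow diffusion has since received faster solvers [4] and hypergraph versions [2, 5], whose conductance bounds keep an overlap factor. Liu and Gleich [11] proposed general convex losses, including Huber-type ones. Their guarantee for $q$-norms assumes that little mass leaks from the target.

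Several hard examples are known for linear methods. These include examples for eigenvector sweeps [9, 12], for PageRank [16], and the bundle of equal paths with one leaking edge of Wang et al. [14], from which our bundles descend. The closest general limitation is due to Chan, Kwok and Lau [3], who show that walk-based methods see only Hamming balls in a noisy hypercube. Their symmetry argument does not depend on linearity, but it concerns constant $\phi$ and is compatible with a guarantee of $\phi\cdot\mathrm{polylog}\,\mathrm{vol}(C)$. We know of no published polynomial gap that holds across nonlinear diffusions. Capacity releasing diffusion [14] beats the square root from one seed under a smoothness assumption, which our cluster violates.

Two of our ideas have precedents in analysis. Lindenstrauss and Tzafriri [10] average dilations of a convex function to obtain a power. Wolff [15] accumulates the failure of the mean value property for the $p$-Laplacian over many scales. We use neither result.

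## 2 Preliminaries and Notations

Graphs are simple, connected, undirected and unweighted. For $X\subseteq V$, let $\mathrm{vol}(X)=\sum_{v\in X}\deg(v)$ and
$$\phi(X)=\frac{|E(X,V\setminus X)|}{\min\{\mathrm{vol}(X),\mathrm{vol}(V\setminus X)\}}.$$
A source is a function $\Delta:V\to\mathbb R_{\ge0}$, with total mass $|\Delta|$. Its support is the seed set $S$.

A *level cut* of $x\in\mathbb R^V_{\ge0}$ is a nonempty set $X$ with $\{x>h\}\subseteq X\subseteq\{x\ge h\}$ for some $h>0$. These are the sets that a sweep can examine, under any rule for breaking ties. Implicit constants are absolute unless indicated.

## 3 Convex Diffusion as Optimization

An *edge law* is an odd, continuous, strictly increasing function $F:\mathbb R\to\mathbb R$. A *sink law* is a continuous nondecreasing function $\sigma:[0,\infty)\to[1,\infty)$. Put $\Phi(t)=\int_0^tF$ and $\Psi(t)=\int_0^t\sigma$. A *convex diffusion* is a minimizer of
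$$\min_{x\ge0}\ \sum_{\{u,v\}\in E}\Phi(x(u)-x(v))+\sum_v\deg(v)\Psi(x(v))-\Delta^Tx.\tag{2}$$

**The Flow.** Let $f(u,v)=F(x(u)-x(v))$ be the flow from $u$ to $v$, and let $m(v)=\Delta(v)+\sum_{u\sim v}f(u,v)$ be the mass settled at $v$. Optimality gives
$$0\le m(v)\le\deg(v)\,\sigma(x(v)),\quad\text{with equality on the right if }x(v)>0.\tag{3}$$
Since $\sum_vm(v)=|\Delta|$, the support of $x$ has volume at most $|\Delta|$.

**Examples.** For $\sigma\equiv1$, problem (2) is dual to routing $\Delta$ into sinks of capacity $\deg(v)$ at least cost $\sum_e\Phi^*(f_e)$, where $\Phi^*$ is the convex conjugate. Taking $\Phi(t)=|t|^q/q$ with $1/p+1/q=1$ gives $p$-norm flow diffusion, up to scaling $x$ [7, Proposition 1]. The smoothed objective of [7] also has the form (2). Linear $F$ and affine $\sigma$ give $\ell_1$-regularized PageRank [6]. A $q$-norm cut [11] solves (2) once the flow from its source node is absorbed into $\Delta$.

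## 4 Local Graph Clustering Lower Bound

### 4.1 Graph Setup

Fix integers $k\ge r\ge100$, with $k$ larger than an absolute constant. Set
$$\nu=1+\frac{16}{r},\qquad H=\lceil2r\ln k\rceil,\qquad D=2r+1,\qquad\Gamma=r^{2H},$$
$$R=\lceil6r^2\ln\Gamma\rceil,\qquad B=D^{20R},\qquad J=\Big\lceil\frac{4\ln B}{\ln\Gamma}\Big\rceil,\qquad Q=B^{J+1}.$$
Then $\ln Q=O(r^5\ln^3r\,\ln k)$, so $Q=k^{O(r^6)}$. From $2^H\ge k^{100}$ and $r^H\ge2^{6H}$ we get
$$\max\{10r^{H+1}k^3,\ 2^{H+3}r^Hk,\ 15RD(D+1)\}\le\Gamma\le D^{R/10}.\tag{4}$$
Given $N_0\ge Q$ and a mass bound $M\ge1$, let $n$ be the least multiple of $2^H$ with $n\ge N_0$.

**The Skeleton.** The skeleton is an auxiliary graph whose nodes, called *hubs*, lie in layers $V_0,\dots,V_H$ with $|V_0|=n$. To form $V_{i+1}$, take $2r-1$ perfect matchings of $V_i$. For each pair in each matching, create a hub adjacent to both members of the pair. Skeleton edges are called *links*. Each hub below the top layer has $2r-1$ links going up, and each hub above $V_0$ has two going down. Lemma 3 chooses the matchings.

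**The Cluster.** A *harp* consists of $k$ internally disjoint paths between two hubs, of lengths
$$\ell_j=\lceil j^\nu\rceil+1,\qquad j=1,\dots,k.$$
Put $\omega_i=r^{H-i}$, and replace each link between $V_i$ and $V_{i+1}$ by $\omega_i$ harps. The cluster $C$ consists of all hubs and path nodes.

**The Outside.** Each hub gets $r$ edges leaving $C$ for each harp that ends at it. We call these edges *outlets*. Each hub of $V_H$ gets $(2r-1)k$ *extra* outlets. Every outlet leads to the root of its own complete $B$-ary tree, with generations $1,\dots,L$, where $B^{L-2}>M$. This completes $G$.

There are at most $2r^Hn\le\Gamma n/3$ hubs. By (4), a hub together with the interior nodes of its links has volume at most $\Gamma$. Hence
$$n\le\mathrm{vol}(C)\le\Gamma^2n.\tag{5}$$
Also $\mathrm{vol}(C)\le\mathrm{vol}(G)/2$, and all degrees are at most $Q$. The bound $M$ affects only the depth of the trees.

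### 4.2 Local Clustering Barrier

**Theorem 1.** *The cluster satisfies $N_0\le\mathrm{vol}(C)\le QN_0$ and $\phi(C)=\Theta(r\,k^{-2-16/r})$. Let $\Delta$ be any source of mass at most $M$ whose seed set satisfies $S\subseteq C$ and $|S|\le\mathrm{vol}(C)/Q$. Then, for every edge law and sink law, every level cut $X$ of every minimizer of (2) satisfies*

1. $\phi(X)=\Omega(r^{-2}k^{-1-16/r})$,
2. $\mathrm{vol}(X\cap C)\le\phi(C)\cdot\max\{\mathrm{vol}(C),\mathrm{vol}(X)\}$.

**Corollary 2.** *Write $\phi=\phi(C)$.*

1. *For every $\epsilon\in(0,1/2)$ there are $a>0$ and arbitrarily large examples with $\phi\le\mathrm{vol}(C)^{-a}$ in which $\phi(X)\ge\phi^{1/2+\epsilon}$ whenever $|S|\le\mathrm{vol}(C)^{1-\epsilon}$.*
2. *There are examples with $\phi\to0$ and $\log\mathrm{vol}(C)=O(\log^7(1/\phi))$ in which $\phi(X)=\Omega\big(\sqrt\phi/\log^{5/2}(1/\phi)\big)$ from every single seed in $C$.*

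*Proof.* The theorem gives $\phi(X)/\sqrt\phi=\Omega(r^{-5/2}k^{-8/r})$. For the first part, fix $r=\max\{100,\lceil16/\epsilon\rceil\}$, take $N_0=Q^{1/\epsilon}$, and let $k\to\infty$. Then $\phi\le1/k$ and $\mathrm{vol}(C)=k^{O_\epsilon(1)}$. For the second part, take $r=\lceil\ln k\rceil$ and $N_0=Q$. ∎

*Remark (nonsmooth costs).* Let $\Phi$ be any finite even convex function, and let $\Psi$ be finite and convex with slope at least $1$. Suppose (2) has a unique minimizer $x$. Mollify both functions and add a vanishing quadratic to $\Phi$. The objectives converge locally uniformly, so by convexity their minimizers converge to $x$. Each nonempty set $\{x\ge h\}$ with $h>0$ is a level cut of a nearby minimizer, so Theorem 1 applies to it.

The rest of this section proves Theorem 1.

### 4.3 Structure of the Cluster

Let $K$ be a set of hubs. A walk *leaves* $K$ if it is a non-backtracking skeleton walk, of length between $1$ and $R$, whose first hub is in $K$ and whose second hub is not. Call $K$ *closed* if the walks leaving it end at pairwise distinct hubs outside $K$.

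**Lemma 3 (Skeleton).** *The matchings can be chosen so that:*

1. *for each $P\subseteq V_0$ with $|P|\le n/2$, at least $|P|/20$ hubs of $V_1$ have exactly one neighbor in $P$;*
2. *each nonempty set $T$ of at most $n/B$ hubs lies in a closed set of at most $5R|T|$ hubs.*

*Proof.* Generate each matching independently as follows. Create $|V_i|/2$ new hubs with two ports each, and choose a uniform bijection from $V_i$ to the ports.

Friedman's theorem [8] states that, for fixed $d\ge3$ and $\eta>0$, the union of $d$ random perfect matchings on $n$ nodes has second eigenvalue at most $2\sqrt{d-1}+\eta$ with probability $1-o(1)$. For three of the matchings on $V_0$ we get the bound $2.9$. This gives edge expansion at least $1/20$, which is item 1.

The *excess* of a graph is its number of edges minus its number of nodes. For a set $U$ of $t\le5n/B$ hubs, let $Y_U$ be the graph of links having an end at distance less than $R$ from $U$. Reveal its at most $tD^R$ links in breadth-first order. Given the past, a new link reaches a previously seen hub with probability at most $8tD^R/n$. The excess of $Y_U$ is the number of these collisions minus $t$. So the probability that some $U$ of size $t$ gives excess at least $t/5$ is at most
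$$\Big(\frac{\Gamma n}{t}\Big)^t\Big(\frac{24D^{2R}t}{n}\Big)^{6t/5}\le\big(64\,\Gamma D^{-8R/5}\big)^t\le10^{-t}.$$
Fix a skeleton that satisfies item 1 and has no such $U$ for any $1\le t\le5n/B$.

Start from $K=T$ and repeat the following while $K$ is not closed. If some walk leaving $K$ ends in $K$, select a shortest one. Otherwise, select two walks leaving $K$ with the same end. Add the hubs of the selected walks to $K$.

After contracting the old $K$, the selected walks form a connected multigraph with a cycle. Thus each round adds at most $2R$ hubs, and strictly more links than hubs. After $2|T|$ rounds, the graph $Y$ formed by $T$ and the selected walks would have excess at least $|T|$. Let $U$ consist of $T$ and the starting hubs of these walks, so $|U|\le5|T|$ and $Y\subseteq Y_U$. Each hub of $Y_U$ outside $Y$ has its own breadth-first parent link outside $Y$. Hence $Y_U$ has excess at least $|T|\ge|U|/5$, a contradiction. The process therefore stops with $|K|\le(1+4R)|T|$. ∎

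**Lemma 4 (Conductance).** *We have $\phi(C)=\Theta(r/k^{1+\nu})$ and $\phi(C)\ge1/\Gamma$. Every $X\subseteq C$ with $\mathrm{vol}(X)\le\mathrm{vol}(C)/2$ satisfies*
$$|E(X,C\setminus X)|=\Omega\big(\mathrm{vol}(X)/(r^2k^\nu)\big).$$

*Proof.* Let $W\ge(2r-1)nr^H$ be the number of harps. The number of extra outlets is
$$(2r-1)k\cdot nr^H\big(1-\tfrac1{2r}\big)^H\le W.$$
So $C$ has between $2rW$ and $(2r+1)W$ outlets. It has $W\sum_j\ell_j=\Theta(Wk^{1+\nu})$ internal edges, and this number is at most $Wk^3$. The claims about $\phi(C)$ follow.

Put $e=|E(X,C\setminus X)|$. One of $X$ and $C\setminus X$ contains at most half of $V_0$. It therefore suffices to prove $\mathrm{vol}(X)=O(r^2k^\nu e)$ for every $X\subseteq C$ containing at most half of $V_0$.

Let $a_i=\omega_i|X\cap V_i|$, and let $b_i$ count the harps between $V_i$ and $V_{i+1}$ with exactly one end in $X$. Then $e\ge k\sum_ib_i$, and $b_0\ge a_0/20$ by Lemma 3. Counting upper and lower ends of harps gives
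$$2r\,a_{i+1}-(2r-1)a_i\le b_i.$$
Summing over $i$ yields $\sum_ia_i\le2ra_0+\sum_ib_i\le41re/k$.

At most $4r\omega_i$ harps end at a hub of $V_i$, so $O(r^2e)$ path ends lie in $X$. A hub has at most twice as many outlets as path ends. Any other path that meets $X$ contains a cut edge. Since paths have length $O(k^\nu)$, the bound follows. ∎

### 4.4 Diffusion on a Branch

Fix an edge law $F$. If the ends of a harp differ in height by $u$, and heights are linear along its paths, the harp carries
$$\widehat F(u)=\sum_{j=1}^kF(u/\ell_j).$$
Whatever $F$ is, $\widehat F$ is sublinear up to the flow on three single edges.

**Lemma 5 (Harps).** *For $u\ge0$ and $\tau\in[0,1]$, we have $\widehat F(u)\le kF(u)$ and*
$$\widehat F(\tau u)\ge\tau^{1/\nu}\widehat F(u)-3F(u).$$

*Proof.* The first bound is monotonicity. Let $\lambda(z)$ count the indices $j\le k$ with $\ell_j\le z$. Since $j^\nu\le\ell_j\le(j+2)^\nu$,
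$$\min\{k,z^{1/\nu}\}-3\le\lambda(z)\le\min\{k,z^{1/\nu}\}.$$
Thus $\lambda(\tau z)\ge\tau^{1/\nu}\lambda(z)-3$. Now use the identity $\widehat F(\tau u)=\int_{(0,u]}\lambda(\tau u/z)\,dF(z)$, valid for all $\tau\in[0,1]$. ∎

Let $K$ be closed. The walks leaving $K$ through one fixed link form a tree of depth $R$, rooted in $K$. We call it a *branch*. For a non-root hub $v$ of the branch, let $\bar v$ be its parent, $\omega(v)$ the number of harps joining them, and $o(v)$ the number of outlets at $v$. The *type* of $v$ is $\uparrow$ if $v$ is one layer above $\bar v$, and $\downarrow$ otherwise.

The *grounded solution* with root height $u\ge0$ is a function $y$ on the hubs of the branch. It equals $u$ at the root and $0$ at depth $R$. Writing $I(v)=\omega(v)\widehat F(y(\bar v)-y(v))$, it satisfies
$$I(v)=o(v)F(y(v))+\sum_{w\text{ child of }v}I(w)\tag{6}$$
at depths $1,\dots,R-1$. These are the stationarity conditions of a convex energy that does not increase under truncation to $[0,u]$. So a solution with $0\le y\le u$ exists. Induction from depth $R$ gives $I(v)\ge0$, and hence $y(v)\le y(\bar v)$.

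**Lemma 6 (Leakage).** *The sum of $I(v)$ over the hubs of depth $R$ is at most $\Gamma^{-2}F(u)$.*

We first bound the flow into each link from below. Put
$$c_\uparrow=\frac{1+4/r}{\sqrt2},\qquad c_\downarrow=1-\frac4r,\qquad\kappa_\uparrow=1+\sqrt2,\qquad\kappa_\downarrow=\frac r4.$$
For either type,
$$c^\nu+(c/\kappa)^\nu\le1.\tag{7}$$
For $\downarrow$ this holds because $c+c/\kappa\le1$. For $\uparrow$, both $c$ and $c/\kappa$ are at most $3/4$, their sum is $1+4/r$, and $(3/4)^{16/r}(1+4/r)\le1$.

**Claim.** *For every non-root hub $v$, with $c$ chosen according to its type,*
$$I(v)+r\,\omega(v)F(y(\bar v))\ \ge\ c\,\omega(v)\widehat F(y(\bar v)).$$

The left side is the flow from $\bar v$ into this link and into the outlets at $\bar v$ that belong to its harps.

*Proof of the claim.* We use induction on decreasing depth. At depth $R$ the claim holds because $y(v)=0$.

Let $v$ have smaller depth and put $\omega=\omega(v)$. By induction, the upward child links of $v$, together with their outlets at $v$, carry at least
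$$c_\uparrow\frac{2r-1}{r}\,\omega\widehat F(y(v))\quad(\text{type}\uparrow),\qquad c_\uparrow(2r-2)\,\omega\widehat F(y(v))\quad(\text{type}\downarrow).\tag{8}$$
A hub of $V_H$ has type $\uparrow$ and $\omega=r$. It has no upward links, but its extra outlets carry at least the amount in (8), since $kF\ge\widehat F$.

A hub of type $\uparrow$ also has one downward child link, which with its outlets carries at least $c_\downarrow\omega\widehat F(y(v))$. We have
$$c_\downarrow+c_\uparrow\frac{2r-1}r=\kappa_\uparrow+\frac{7/\sqrt2-4}{r}-\frac{2\sqrt2}{r^2}\ge\kappa_\uparrow,\qquad c_\uparrow(2r-2)\ge\kappa_\downarrow.$$
So for both types, (6) gives $I(v)\ge\kappa\,\omega\widehat F(y(v))$.

Write $y(v)=\tau y(\bar v)$ with $\tau\in[0,1]$. Apply Lemma 5 to the last bound and to the definition of $I(v)$. This gives
$$I(v)/\omega\ge\max\{(1-\tau)^{1/\nu},\ \kappa\tau^{1/\nu}\}\,\widehat F(y(\bar v))-3\kappa F(y(\bar v)).$$
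The maximum is at least $c$ by (7), and $3\kappa\le r$. ∎

*Proof of Lemma 6.* Let $t=c_\uparrow(1-1/r)$, and let $v$ be a non-root hub of depth less than $R$. Since $y\ge0$, the downward child links of $v$ carry at most $\omega(v)\widehat F(y(v))$ for type $\uparrow$, and at most $2r\,\omega(v)\widehat F(y(v))$ for type $\downarrow$. Comparing with (8), the fraction of $I(v)$ that enters downward links is at most
$$\pi_1=\frac1{1+2t}\quad(\text{type}\uparrow),\qquad\pi_2=\frac1{1+t}\quad(\text{type}\downarrow).$$
Since $2t^2\ge1+5.9/r$ and $t\le3/4$,
$$\delta:=1-\pi_1-\pi_2=\frac{2t^2-1}{(1+2t)(1+t)}\ge\frac1r.$$
This inequality is the upward drift. To use it, define
$$\theta=\sqrt{\frac{1-\pi_1}{\pi_2}},\qquad\chi=\frac1\theta\sqrt{\frac{1-\pi_2}{\pi_1}},\qquad\rho=\sqrt{(1-\pi_1)\pi_2}+\sqrt{\pi_1(1-\pi_2)}.$$
Both $\theta$ and $\theta\chi$ lie in $[1,2]$, and substitution gives
$$\frac{1-\pi_1}\theta+\pi_1\theta\chi=\rho,\qquad\frac{1-\pi_2}\theta+\pi_2\theta\chi=\rho\chi.\tag{9}$$
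Write $1-\pi_1=\cos^2a$ and $\pi_2=\cos^2b$ with $a,b\in[0,\pi/2]$. Then $\rho=\cos(b-a)$ and $\delta=\sin(b-a)\sin(b+a)$. Hence $\rho\le\sqrt{1-\delta^2}\le e^{-1/(2r^2)}$.

Give a hub of $V_i$ the weight $\theta^{-i}$ if it has type $\uparrow$, and $\chi\theta^{-i}$ otherwise. Since $\theta\chi\ge1/\theta$, a downward child weighs at least as much as an upward child. By (9), the weighted flow into the children of $v$ is therefore at most $\rho$ times the weighted flow into $v$.

All weights lie in $[2^{-H-1},2]$, and the first link carries at most $r^HkF(u)$. Also $\rho^{R-1}\le2\Gamma^{-3}$. By (4), the flow reaching depth $R$ is at most
$$2^{H+2}\rho^{R-1}r^Hk\,F(u)\le\Gamma^{-2}F(u).\qquad∎$$

### 4.5 Growth of Level Cuts

Now fix a nonzero minimizer $x$ as in Theorem 1. An edge $(u,w)$ is *outward* if $w$ is a node of an outside tree and $u$ is its parent. The parent of a tree's root is its hub.

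**Lemma 7 (Monotonicity).** *The vector $x$ is constant on each generation of each outside tree and vanishes on the last two. If $(u,w)$ and $(u',w')$ are outward and $x(u)\le x(u')$, then*
$$x(w)\le x(w')\qquad\text{and}\qquad0\le f(u,w)\le f(u',w').$$
*Moreover, $x(w)>0$ implies $x(u)>x(w)$.*

*Proof.* The flow $f(u,w)$ equals the mass settled in the subtree of $w$. So it is nonnegative, and it is positive if $x(w)>0$.

Suppose first that the subtrees of $w$ and $w'$ have equal depth. Identify them, and write $x,x'$ and $m,m'$ for their heights and masses. Let $Z=\{x>x'\}$. By (3), $m\ge m'$ on $Z$. On every edge leaving $Z$, including an edge to the parent, $x$ drops strictly more than $x'$. If $Z$ were nonempty, this would give $m(Z)<m'(Z)$. Hence $x\le x'$.

It follows that $m\le m'$ at every node. Where $x'>0$, use (3). Where $x'=0$, compare the inflows. Summing gives $f(u,w)\le f(u',w')$.

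By induction, $x$ is constant on generations. The last two generations each have more than $M$ nodes, so $x$ vanishes there. We may therefore extend every tree to infinite depth with $x=0$, preserving (3). All subtrees are now isomorphic and $Z$ is still finite, so the comparison applies to any two outward edges. ∎

For $h>0$, let $P(h)$ be the set of hubs of height at least $h$. Let $P^+(h)$ be the set of hubs whose outlets lead to nodes of height at least $h$. An outside tree grows by a factor $B$ per generation. The next lemma shows that the corresponding growth inside $C$ is much slower.

**Lemma 8 (Slow growth).** *If $s:=|P^+(h)|+|S|\le n/B^2$, then $|P(h)|\le Bs/\Gamma$.*

*Proof.* Assume $P(h)\ne\emptyset$, and let $v^*$ be a hub of least height in it. Let $\mu\ge1$ be $\sigma(x(v^*))$ plus the flow on one outlet of $v^*$. Write $\mathrm{out}(z)\ge0$ for the total outlet flow at $z\in C$. By (3) and Lemma 7,
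$$m(v)+\mathrm{out}(v)\ge\mu\qquad\text{for all }v\in P(h).\tag{10}$$
For the same reasons, a tree node of height below $h$ receives at most $(B+1)\mu$ from its parent. Let $h'\ge0$ be the largest value of $x$ below $h$. Then every outlet $(v,w)$ with $v\notin P^+(h)$ satisfies
$$F(x(v)-h')\le f(v,w)\le(B+1)\mu.\tag{11}$$

Let $T$ consist of $P^+(h)$, its skeleton neighbors, all seeds that are hubs, and both ends of each link with a seed in its interior. Then $|T|\le(D+1)s\le n/B$. Lemma 3 gives a closed set $K\supseteq T$ with $|K|\le5R(D+1)s$. There are at most $D|K|$ branches, and they are disjoint apart from their roots. No hub of a branch, including its root, belongs to $P^+(h)$.

Define a comparison function $\tilde y$ on $C$ as follows.

- On $K$ and on links with both ends in $K$, set $\tilde y=\max\{x,h'\}$.
- On a branch with root $v_0$, set $\tilde y=h'+y$, where $y$ is the grounded solution with root height $\max\{x(v_0)-h',0\}$. Interpolate linearly along paths.
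- Elsewhere, set $\tilde y=h'$.

Let $Z=\{z\in C:x(z)>\tilde y(z)\}$. This set avoids $K$ and $S$. Let $g(z)$ be the net inflow at $z$ under the flow $F(\tilde y(u)-\tilde y(v))$ on the edges inside $C$. Every edge from $C\setminus Z$ into $Z$ carries less flow under $x$ than under $\tilde y$. Hence
$$\sum_{z\in Z}\big(m(z)+\mathrm{out}(z)\big)\le\sum_{z\in Z}g(z).\tag{12}$$

At a branch hub $z\in Z$ of depth less than $R$, (6) and (11) give $g(z)=o(z)F(\tilde y(z)-h')\le\mathrm{out}(z)$. At a hub of depth $R$ we have $g(z)=I(z)$. At all other nodes of $Z$ we have $g(z)=0$.

Let $P_{\rm far}$ consist of the hubs of $P(h)$ at skeleton distance at least $R$ from $K$. They have $\tilde y=h'$, so they lie in $Z$. Combining (10) and (12) with Lemma 6, and using (11) at the roots,
$$\mu\,|P_{\rm far}|\le D|K|\,\Gamma^{-2}(B+1)\mu.$$
At most $|K|D^R$ hubs are closer to $K$. By (4),
$$|P(h)|\le|K|\Big(D^R+\frac{2DB}{\Gamma^2}\Big)\le\frac{15RD(D+1)\,Bs}{\Gamma^2}\le\frac{Bs}{\Gamma}.\qquad∎$$

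*Proof of Theorem 1.* The statements about $C$ follow from (5) and Lemma 4. Let $X$ be a level cut at height $h$. We claim that
$$\mathrm{vol}(X\setminus C)\ge\Gamma\,\mathrm{vol}(C)\qquad\text{or}\qquad\mathrm{vol}(X\cap C)\le\mathrm{vol}(C)/\Gamma.\tag{13}$$

Extend the trees to infinite depth as in Lemma 7. Put $P_0=P(h)$. For $j\ge1$, let $P_j$ be the set of hubs whose trees have height at least $h$ in generation $j$.

Suppose $P_j\neq\emptyset$. Among the hubs and tree nodes whose descendants $j$ outward steps away have height at least $h$, let $h_j\ge h$ be the least height. By Lemma 7, a hub or tree node has this property exactly when its own height is at least $h_j$. Thus $P_j=P(h_j)$ and $P_{j+1}=P^+(h_j)$.

Put $s_j=|P_j|+2|S|$. Since $B/\Gamma\ge2$, Lemma 8 gives
$$s_{j+1}\le n/B^2\quad\Longrightarrow\quad s_j\le(B/\Gamma)\,s_{j+1}.\tag{14}$$
This is also true when $P_j=\emptyset$.

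Suppose the first alternative in (13) fails. For each hub of $P_J$, generation $J-1$ of its trees lies strictly above $h$, and so lies in $X$. By (5), $B^{J-1}|P_J|\le\Gamma^3n$. Also $|S|\le\mathrm{vol}(C)/Q\le n/B^J$. Since $\Gamma^J\ge B^4$,
$$(B/\Gamma)^Js_J\le\frac{(\Gamma^3B+2)\,n}{\Gamma^J}\le\frac n{B^2}.$$
We can therefore apply (14) for $j=J-1,\dots,0$, and we obtain $s_0\le n/B^2$.

By (3), a non-seed node of positive height has a strictly higher neighbor. So each path node of $X$ lies on a path that contains a seed or has an end in $P_0$. Hence $\mathrm{vol}(X\cap C)\le\Gamma s_0\le\mathrm{vol}(C)/\Gamma$. This proves (13). Item 2 follows because $\phi(C)\ge1/\Gamma$.

For item 1, each node of $X\setminus C$ has $B$ edges to children. In total, at most $|X\setminus C|$ of these edges end in $X$. So at least $\mathrm{vol}(X\setminus C)/2$ tree edges leave $X$. In the first case of (13) this gives $\phi(X)\ge1/4$. In the second case, Lemma 4 supplies a further $\Omega(\mathrm{vol}(X\cap C)/(r^2k^\nu))$ cut edges inside $C$. Thus $\phi(X)=\Omega(r^{-2}k^{-\nu})$. ∎

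## 5 Matching Guarantee for 2-Norm Diffusion

The exponent $1/2$ is attained by the simplest member of the class. We adapt the escape probability argument of [1, 13].

**Proposition 9.** *Let $C$ be a set of volume $N\le\mathrm{vol}(G)/8$ in any graph $G$. For seeds making up at least half the volume of $C$, the $2$-norm flow diffusion with mass $M=4N$ at that one seed has a level cut of conductance $O\big(\sqrt{\phi(C)\log(2N)}\big)$.*

*Proof.* We may assume $\phi(C)\le1/4$. Let $T=\lfloor1/(4\phi(C))\rfloor$, let $\tau$ be the first time a simple random walk is outside $C$, and put $\eta(v)=\mathbb E_v\min\{\tau,T\}$. A walk started in $C$ with probability proportional to degree has $\Pr[\tau\le T]\le T\phi(C)\le1/4$. By Markov's inequality, $\eta\ge T/2$ on at least half the volume of $C$. Take a seed there.

Let $\mathcal L$ be the combinatorial Laplacian, so that $\mathcal Lx=\Delta-m$ with $0\le m\le\deg$. We have $\mathcal L\eta\le\deg$ on $C$ and $\mathcal L\eta\le0$ elsewhere. Therefore
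$$\sum_v\deg(v)x(v)\ge x^T\mathcal L\eta=\eta^T(\Delta-m)\ge MT/2-NT=NT.$$

Let $\psi$ be the least conductance of a level cut. All level cuts have volume at most $M\le\mathrm{vol}(G)/2$. For $t>0$, put $z=\min\{\max\{x-t,0\},t\}$. The sweep form of Cheeger's inequality gives
$$\frac{\psi^2}2\sum_v\deg(v)z(v)^2\le z^T\mathcal Lz\le z^T\mathcal Lx\le Mt.$$
Since $z=t$ on $\{x\ge2t\}$, we get $\mathrm{vol}\{x\ge h\}\le\min\{M,4M/(\psi^2h)\}$. In particular, this set is empty for $h>4M/\psi^2$. Integrating over $h$ gives $NT\le4M(1+\ln M)/\psi^2$, which proves the bound. ∎

## 6 Conclusion

The advantage of $p>2$ in (1) depends on a seed set that already covers a $\mathrm{poly}(\phi)$ fraction of the cluster. From a single seed, the best exponent in a guarantee of the form $\phi^\beta\,\mathrm{vol}(C)^{o(1)}$ is $\beta=1/2$, for all convex diffusions together.

The lower bound concerns sweep cuts of (2) with the same law on every edge. It does not cover methods that reweight edges, use other rounding, or depend on their own history. Our graphs have degrees polynomial in $1/\phi$ for fixed $\epsilon$, and we have not optimized the dependence of $a$ on $\epsilon$ in Corollary 2. Finding the best dependence, and a construction of bounded degree, are left open.
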